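# A PROGRAM ON WHICH GOMORY'S METHOD FAILS FOR EVERY SELECTION OF CONSTRAINT ROWS

Claude

*Autonomous unpublished manuscript*

**Summary:**

A question going back to Gomory, and raised again by Blair, asks whether the method of integer forms can fail to terminate when its rows are selected freely. We construct one integer program on which it fails for *every* selection among the rows of the program's variables, slack variables included. One cut is added at a time; the objective row and the rows of earlier cuts are not used. The program is feasible and has bounded level sets, and every linear program that arises has a unique, nondegenerate optimum. The bounds stay below 1/500, the integer optimum is 1, and one cut from the objective row would close the gap. A bounded example in three variables treats the case in which slack rows are not used either.

## Introduction

We consider the pure integer program

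$$(1)\qquad \text{minimize } z=cx \quad\text{subject to } Ax=b,\ x\ge 0,\ x \text{ integer},$$

with integer data. Slacks of inequality constraints are counted among the $x_i$. In an optimal tableau of the linear relaxation, with nonbasic variables $t_j$, each basic variable has a row

$$(2)\qquad x_i+\sum_j \bar a_j t_j=\bar b .$$

If $\bar b$ is not an integer, this row may serve as the *source* of the fractional cut

$$(3)\qquad s=\sum_j\{\bar a_j\}t_j-\{\bar b\}\ge 0,$$

where braces denote fractional parts. Gomory's method of integer forms [4, 5] adds such a cut, reoptimizes by the dual simplex method, and repeats. We call the rows of $x_1,\dots,x_n$ the *constraint rows*. The row of $x_0=-z$ is the *objective row*.

Gomory proved finiteness for the lexicographic dual simplex method with particular rules, such as taking the first fractional row, the objective row being first. The finite methods of He and Lee [7] and Lee [9] also cut on the objective. Commonly, however, the source is picked among the constraint rows by some measure of quality. Zanette, Fischetti and Balas [11] found that the standard method makes little progress on some problems which the lexicographic method solves.

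Blair [1] recalls that Gomory knew of no infinite run under a free selection of rows, and that none had been found since. We know of no published example. The failures we know of concern other methods: Dantzig's cuts [6], a primal algorithm [10], disjunctive cuts [1], split cuts for mixed-integer programs [2], and a method for Boolean optimization [3].

Answering a question of Jeroslow [8], Blair showed that suitable cuts solve a facial disjunctive program however an opponent chooses the vertices and disjunctions. We look at row selection in the same way, with all choices considered at once. A single infinite run would discredit one rule. It would leave open whether a random rule, a deepest-cut rule, or a rule with unlimited look-ahead could make the constraint rows suffice.

We show that no rule can. Theorem 2 gives a feasible program, with an unbounded relaxation but bounded level sets, on which every sequence of single cuts from constraint rows is infinite. We first prove a theorem that produces tableaux with prescribed cuts. We then build the program, and finally give a small example of the same mechanism.

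## Preliminary Analysis

A *run* starts from an optimal tableau of the relaxation of (1). While the optimum is fractional, it adds the cut from any fractional constraint row and reoptimizes by the dual simplex method, with any finite pivot rule. A cut whose slack has returned to the basis may be deleted at once, later, or never.

Rows of cut slacks are not used as sources. Under the classical practice of deleting such rows there are none, and then every fractional row other than the objective row is available.

We regard variables and cut slacks as affine functions, or *forms*, on the space $\{x\mid Ax=b\}$. The nonbasic variables at a vertex $v$ are a basis of the forms vanishing at $v$.

**Lemma 1:** Let $t_1,\dots,t_d$ be nonbasic at $v$, and let $e$ be a variable with $0<e(v)<1$. Suppose $s=\sum f_jt_j-e(v)$ with $0\le f_j<1$, and $s+e$ is an integer combination of the $t_j$. Then $s\ge0$ is the cut from the row of $e$.

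**Proof:** By (2), $s+e=\sum(f_j-\bar a_j)t_j$. Hence $f_j=\{\bar a_j\}$. Q.E.D.

**Lemma 2:** Suppose all reduced costs at $v$ are positive and a cut is added. Let $t\ge0$ be one of the constraints now present. Suppose some point with $z\le z(v)$ satisfies all the other constraints. Then $t$ is nonbasic from the first pivot to the end of the reoptimization, so it is not deleted.

**Proof:** The first pivot raises the objective value above $z(v)$, and later pivots do not lower it. The value of a dual feasible tableau is the minimum of $z$ subject to its nonbasic constraints. These must therefore include $t\ge 0$. Q.E.D.

Lemma 2 always applies to the new cut, with $v$ as the point.

One might hope for an example in which all fractional rows give the same cut. This is impossible for a feasible program with bounded level sets. Suppose infinitely many different vertices of a run have the form $v=\lfloor v\rfloor+\phi d$, with $0<\phi<1$ and $d$ a nonzero zero-one vector. Two of them share $\lfloor v\rfloor$ and $d$, so $Ad=0$, and hence $cd>0$. Then $\lfloor v\rfloor$ is an integer solution whose value is below the lower bound $z(v)$. Thus we must deal with real choices.

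The plan is as follows. Our cuts have the form $\lambda z-\gamma+\tau$, where $\tau$ ranges over a finite set of forms. Vertices with one nonbasic cut alternate with vertices with two. In the second case both cuts receive coefficients just below 1 in (3), so $\lambda$ roughly doubles. Each cut improves the bound by $O(1/\lambda)$, and these gains have a small sum. The weakness of cuts that nearly sum the nonbasic variables goes back to Gomory and Hoffman [6], and an alternating pattern also drives the example in [1].

Doubling would ordinarily amplify the effect of every choice of row. We arrange that a choice at a vertex of the first kind leaves no trace in the following cut. A choice at a vertex of the second kind will alter only $\lambda$.

## The Realization Theorem

We first construct an affine space $E$. The variables of the program will be forms on $E$.

There are six *sites*: four lines $L,F_1,F_2,Q$ and two points $O,I$. The coordinates of $E$ are:

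- $y_Y$ for each site $Y$, subject to $\sum y_Y=1$;
- $z_Y$ for each line $Y$;
- $w_1$ and $w_2$;
- one private coordinate $\xi_e$ for each of the 257 forms $e$ in (4) below.

Thus $\dim E=268$. On the site $Y$ we have $y_Y=1$, the coordinate $z_Y$ is free if $Y$ is a line, and all other coordinates vanish. Let $\bar F_p$ be the plane obtained from $F_p$ by also letting $w_p$ vary. Put $\bar L=L$ and $\bar O=O$.

The runs will start at $O$ and then visit $L,F_1,L,F_2,\dots$ forever. The point $I$ will be an integer optimum. The line $Q$ will supply points for Lemma 2.

Let $z=\sum z_Y+y_I$, $N=24000$ and $\zeta=Nz$. Slopes on a line are taken with respect to $z$. The *source forms* are

$$
(4)\qquad
\begin{array}{lll}
i\,z_Y-y_Y/N+\xi_e & \text{for } Y=L,Q: & 32 \text{ of each type } i=3,4;\\[2pt]
(20+j)z_Y-40y_Y/N+2w_p+\xi_e & \text{for } Y=F_p: & 32 \text{ of each type } j=0,1;\\[2pt]
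\tfrac56y_O+\xi_e & \text{for } Y=O: & \text{one form, called } e_O.
\end{array}
$$

A source form of $Y$ vanishes on every other site, and on $\bar F_p$ if $F_p\ne Y$. Let $\omega_Y$ be the average of the source forms of $Y$. On a line $Y$ it has slope at least $7/2$ and vanishes at $\zeta=\zeta_Y$, where

$$\zeta_L=\zeta_Q=2/7,\qquad \zeta_{F_1}=\zeta_{F_2}=80/41 .$$

A *core form* is a rational form not involving the $\xi_e$. It is specified by its restrictions to the sites and its coefficients of $w_1,w_2$. A core form $\varphi$ is *admissible*

- at a line $Y$, if its slope there lies in $(0,224)$ and it is positive at $\zeta=\zeta_Y$;
- at $O$, if $0<\varphi(O)<1$;
- at $I$, if $\varphi(I)>0$.

It is *integral* at $Y$ if it agrees on $Y$ with an integer combination of $1$ and the source forms of $Y$. By (4), the following conditions suffice:

$$(5)\qquad N\varphi\in\mathbb Z\zeta+\mathbb Z \text{ on } L,Q;\qquad N\varphi\in\mathbb Z\zeta+40\mathbb Z \text{ on } F_p;\qquad \varphi(O)\in\tfrac16\mathbb Z;\qquad \varphi(I)\in\mathbb Z .$$

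**Theorem 1:** Let $S$ be one of $O,L,F_1,F_2$. Let $\Phi$ be a finite set of core forms that vanish on $\bar S$ and are admissible at the five other sites. For each source form $e$ of $S$, let $g_e$ be a core form that agrees with $e$ on $\bar S$ and is integral at the five other sites. Then there are rational forms, the *fences* of $S$, such that:

(i) each fence vanishes on $\bar S$ and is a positive integer constant on each other site;

(ii) the fences and the source forms of the other sites make up a basis $B_S$ of the forms vanishing on $\bar S$;

(iii) each $\varphi\in\Phi$ has all its coordinates with respect to $B_S$ in $(0,1)$;

(iv) each $e-g_e$ has integer coordinates with respect to $B_S$.

**Proof:** We work over the rationals. Throughout, $Y$ ranges over the sites other than $S$, and we call their source forms *foreign*.

Since $g_e$ is integral at each $Y$, we can add an integer combination of foreign source forms to $e-g_e$ to obtain a form $\Delta_e$ that is an integer constant on each $Y$. It vanishes on $\bar S$.

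Let $C_S$ be the space of core forms vanishing on $\bar S$. For $\varphi\in C_S$ and a line $Y$, let $\mu_Y(\varphi)$ be the slope of $\varphi$ on $Y$ divided by that of $\omega_Y$. If $S\neq O$, let $\mu_O(\varphi)=\varphi(O)$. Define the linear map

$$(6)\qquad \pi(\varphi)=\varphi-\sum_{Y\ne I}\mu_Y(\varphi)\,\omega_Y .$$

The form $\pi(\varphi)$ is constant on each site. On a line $Y$ this constant is the value of $\varphi$ at $\zeta_Y$. At $O$ it is $\varphi(O)/6$, and at $I$ it is $\varphi(I)$. For $\varphi\in\Phi$, the constants at the five sites $Y$ are positive.

Because the coordinates $\xi_e$ are private, a basis of $C_S$, the foreign source forms and the $\Delta_e$ together make a basis of the forms vanishing on $\bar S$. This remains true when $\pi$ is applied to the basis of $C_S$.

Each $\pi(y_Y)$ has a positive multiple $u_Y$ which is $1$ on $Y$ and $0$ on the other sites. Complete the five forms $u_Y$ to a basis of $\pi(C_S)$ by forms $k_1,\dots,k_r$ vanishing on all sites. For $\varphi\in\Phi$ we then have

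$$(7)\qquad \pi(\varphi)=\sum_Y\beta_Yu_Y+\sum_l\beta'_lk_l,\qquad\text{with all }\beta_Y>0 .$$

Let $M$ be a large integer. Let $D_0=0$, and let $D_1,\dots,D_m$ list the forms $\Delta_e$ and $M^2k_l$. Their values on the sites are integers independent of $M$. Choose an integer $K$ exceeding the absolute values of these integers. Put

$$\bar D=\frac1{m+1}\sum_{h=0}^mD_h,\qquad u=\sum_Yu_Y,\qquad W=Mu_I+Ku+\sum_Y\bar D(Y)\,u_Y .$$

The fences are

$$(8)\qquad Mu_Y+u\quad(Y\ne I),\qquad\qquad W_h=W-\bar D+D_h\quad(0\le h\le m).$$

On $Y$ the value of $W_h$ is $K+D_h(Y)$, plus $M$ if $Y=I$. This gives (i).

We have $W_h-W_0=D_h$, and the average of the $W_h$ is $W$. The five forms $Mu_Y+u$ and $W$ are obtained from the $u_Y$ by a matrix equal to $M$ times the identity plus a fixed matrix. For large $M$ it is invertible. The $m+5$ fences therefore span the same space as the $m+5$ independent forms $u_Y,k_l,\Delta_e$. This gives (ii). Each $\Delta_e$ is a difference of two fences, which gives (iv).

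For (iii), consider the two sums in (7). The first has coefficient $\beta_Y/M+O(M^{-2})$ on $Mu_Y+u$. It has coefficient $\beta_I/((m+1)M)+O(M^{-2})$ on each $W_h$. The second sum contributes only $O(M^{-2})$, since each $k_l$ has the form $M^{-2}(W_h-W_0)$. For large $M$, all fence coordinates of all $\varphi\in\Phi$ thus lie in $(0,1)$.

By (6), the coordinate of $\varphi$ on a source form of a line $Y$ is $\mu_Y(\varphi)/64$, and on a foreign $e_O$ it is $\varphi(O)$. These lie in $(0,1)$ by admissibility, since $64\cdot\frac72=224$. Q.E.D.

## Failure of Every Selection of Constraint Rows

**Theorem 2:** There is a program (1), with 489 variables, having the following properties.

(a) The relaxation has optimal value 0 and bounded level sets. The integer optimum is 1.

(b) Every run, as defined above, is infinite, and all its optimal values are less than $1/500$.

(c) In every optimal tableau of every run, all basic variables and all reduced costs are positive.

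(d) In each of these tableaux after the first, the cut from the objective row is $z\ge1$.

**Proof:** *The program.* Define core forms $a_3,a_4,g_1,g_2$ by the following table, and put

$$(9)\qquad \tau_p=\tfrac13(2g_p+g_{3-p}),\qquad\text{so that}\qquad 2\tau_p-g_p=\tau_{3-p}\qquad(p=1,2).$$

In both tables below, an entry under a line is $N$ times the restriction of the form. Entries under $O$ and $I$ are values, and entries under $w_p$ are coefficients.

| | $L$ | $F_1$ | $F_2$ | $Q$ | $O$ | $I$ | $w_1$ | $w_2$ |
|---|---|---|---|---|---|---|---|---|
| $z$ | $\zeta$ | $\zeta$ | $\zeta$ | $\zeta$ | $0$ | $1$ | $0$ | $0$ |
| $a_i$ | $i\zeta-1$ | $0$ | $0$ | $-6\zeta$ | $-1/6$ | $0$ | $2$ | $2$ |
| $g_1$ | $18\zeta-41$ | $20\zeta-40$ | $11\zeta-40$ | $13\zeta-40$ | $-1/2$ | $-1$ | $2$ | $-1$ |
| $g_2$ | $18\zeta-41$ | $11\zeta-40$ | $20\zeta-40$ | $13\zeta-40$ | $-1/2$ | $0$ | $-1$ | $2$ |
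| $\tau_1$ | $18\zeta-41$ | $17\zeta-40$ | $14\zeta-40$ | $13\zeta-40$ | $-1/2$ | $-2/3$ | $1$ | $0$ |
| $\tau_2$ | $18\zeta-41$ | $14\zeta-40$ | $17\zeta-40$ | $13\zeta-40$ | $-1/2$ | $-1/3$ | $0$ | $1$ |

Put $t_0=200z-\frac13+\tau_1$. Then $t_0(O)=-\frac56$ and $t_0(I)=199$. For $i=3,4$ and $p=1,2$, let

$$
(10)\qquad
\begin{aligned}
\Pi_i&=iz-1/N-a_i, &\qquad \rho_p&=18z-41/N-\tau_p,\\
\Pi_{ip}&=20z-40/N-g_p+a_i, & \rho_{ip}&=17z-40/N-\tau_p+a_i/2 .
\end{aligned}
$$

Subtraction gives

| | $L$ | $F_p$ | $F_{3-p}$ | $Q$ | $O$ | $I$ |
|---|---|---|---|---|---|---|
| $\Pi_i$ | $0$ | $i\zeta-1$ | $i\zeta-1$ | $(i+6)\zeta-1$ | $\frac16-\frac1N$ | $i-\frac1N$ |
| $\rho_p$ | $0$ | $\zeta-1$ | $4\zeta-1$ | $5\zeta-1$ | $\frac12-\frac{41}N$ | $19-\frac p3-\frac{41}N$ |
| $\Pi_{ip}$ | $(i+2)\zeta$ | $0$ | $9\zeta$ | $\zeta$ | $\frac13-\frac{40}N$ | $22-p-\frac{40}N$ |
| $\rho_{ip}$ | $(\frac i2-1)\zeta+\frac12$ | $0$ | $3\zeta$ | $\zeta$ | $\frac5{12}-\frac{40}N$ | $18-\frac p3-\frac{40}N$ |

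The coefficient of $w_p$ is zero in $\Pi_{ip}$ and $\rho_{ip}$, so these forms vanish on $\bar F_p$. We apply Theorem 1 as follows:

- For $S=O$, take $\Phi=\{z,\ t_0+\frac56\}$ and $g_e=-t_0$.
- For $S=L$, let $\Phi$ consist of all $\Pi_i$, $\rho_p$ and $\Pi_i-\rho_p/10$. Take $g_e=a_i$ for $e$ of type $i$.
- For $S=F_p$, let $\Phi$ consist of $\Pi_{ip}$, $\rho_{ip}$ and $\Pi_{ip}-\rho_{ip}/10$ for $i=3,4$. Take $g_e=g_p+jz$ for $e$ of type $j$.

For $L$ and $F_p$, admissibility is read from the second table. For $O$, it is clear for $z$; on each line, $t_0+\frac56$ has slope between 213 and 218 and is positive for $z\ge0$. Agreement of $g_e$ with $e$ on $\bar S$ follows from (4) and the first table. Integrality follows from (5), using $N/3=8000\in40\mathbb Z$ for $t_0$.

By (iii) and convexity, for $0\le\kappa\le\frac1{10}$,

$$(11)\qquad \Pi_i-\kappa\rho_p \ \text{ and }\ \Pi_{ip}-\kappa\rho_{ip}\ \text{ have all coordinates in }(0,1)$$

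with respect to $B_L$ and $B_{F_p}$ respectively.

The variables of the program are the 257 source forms and the $12+74+73+73$ fences. They include the basis $B_O$, so they embed $E$ in $\mathbb R^{489}$ as a rational affine subspace. Write this subspace as $Ax=b$ with integer data.

If $e$ and $e'$ are source forms of $F_1$ of types 0 and 1, then (iv) shows that $e'-e-z$ is an integer combination of $B_{F_1}$. Hence $z=cx$ on $E$ for an integer vector $c$. This defines (1).

*The first tableau.* At $O$ the members of $B_O$ vanish, $e_O=\frac56$, and the remaining variables are positive integers. Since $z$ has positive coordinates in $B_O$, the point $O$ is the unique optimum of the relaxation and the level sets are bounded.

As $O$ is fractional, integer solutions have $z\ge1$. At $I$ all variables are nonnegative integers and $z=1$. This proves (a).

The only fractional row at $O$ is that of $e_O$. By (iii), (iv) and Lemma 1, its cut is $t_0\ge0$.

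*The form of a run.* We show by induction that every run generates cuts $t_0,s_0,t_1,s_1,\dots$ satisfying

$$(12)\qquad t_k=\lambda_kz-2^k/3+\tau_p,\qquad s_k=t_k-a_i,\qquad t_{k+1}=2t_k-g_p-jz .$$

Here $p=1$ for even $k$ and $p=2$ for odd $k$. The numbers $i\in\{3,4\}$ and $j\in\{0,1\}$ are the types of the two rows selected at stage $k$.

By (9), the last equation preserves the first, with $\lambda_{k+1}=2\lambda_k-j$. Thus $199\cdot2^k+1\le\lambda_k\le200\cdot2^k$. Define points $v_k\in L$ and $v'_k\in F_p$ by

$$(13)\qquad \zeta(v_k)=\frac{8000\cdot2^k+41}{\lambda_k+18},\qquad \zeta(v'_k)=\frac{8000\cdot2^k+40}{\lambda_k+17}.$$

Both values lie in $(36,41)$. In particular $0<z<1/500$ at these points.

We use two facts about any point of a line $Y$ with $36<\zeta<41$.

First, the source forms of $Y$ have values in $(0,1)$ there. The other source forms and any fences of $Y$ vanish, and all other fences are positive integers. So the point lies in the relaxation, and its fractional variables are exactly the source forms of $Y$.

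Second, the first table gives $g_p>0$ and $g_p>2a_i$ there, for all $p,i$. It follows from (12) that

$$(14)\qquad t_{l+1}\ge0\ \text{ implies }\ t_l>0\ \text{ and }\ s_l>0 .$$

*After $t_k$ is added.* By Lemma 2, $t_k$ is not deleted during the reoptimization. From (10), (12) and (13),

$$(15)\qquad (\lambda_k+18)\,(z-z(v_k))=t_k+\rho_p .$$

The set $B_L\cup\{t_k\}$ is a basis of the forms vanishing at $v_k$. By (15), $z-z(v_k)$ has positive coordinates in it. All other variables are positive at $v_k$, and so are all earlier cuts, by (14). Hence the reoptimization ends at $v_k$, with $B_L\cup\{t_k\}$ nonbasic.

The selected row is that of a source form $e$ of $L$, of some type $i$. Put $\kappa=i/(\lambda_k+18)<\frac1{10}$. Since $e(v_k)=iz(v_k)-1/N$, equations (10) and (15) give

$$t_k-a_i=t_k+\Pi_i-(iz-1/N)=(1-\kappa)\,t_k+(\Pi_i-\kappa\rho_p)-e(v_k).$$

Also $(t_k-a_i)+e$ has integer coordinates, by (iv). By (11) and Lemma 1, the cut is $s_k=t_k-a_i$.

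*After $s_k$ is added.* Again $s_k$ is not deleted. To see that $t_k$ is not deleted, take the point of $Q$ with $z=z(v_k)$. There (15) gives $Nt_k=1-5\zeta$, so

$$Ns_k=\zeta+1>0,\qquad N(t_k+g_1)=N(t_k+g_2)=8\zeta-39>0 .$$

If $k\ge1$, then (12) gives $t_{k-1}>0$ at this point. Also $s_{k-1}>0$, because $a_3,a_4<0$ there. All older cuts are positive by (14). The point violates only $t_k$, so Lemma 2 applies.

From (10), (12) and (13),

$$(16)\qquad (\lambda_k+17)\,(z-z(v'_k))=\tfrac12(t_k+s_k)+\rho_{ip}.$$

On the plane $\bar F_p$ we have $\rho_{ip}=0$ and $t_k-s_k=2w_p$. Thus $B_{F_p}\cup\{t_k,s_k\}$ is a basis of the forms vanishing at $v'_k$, and $z-z(v'_k)$ has positive coordinates in it. All other variables and all earlier cuts are positive at $v'_k$. Hence the reoptimization ends at $v'_k$, with this set nonbasic.

The selected row is that of a source form $e$ of $F_p$, of some type $j$. Put $\kappa=(20+j)/(\lambda_k+17)\le 21/217<\frac1{10}$. Equations (10) and (16) give

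$$
\begin{aligned}
2t_k-g_p-jz&=t_k+s_k+\Pi_{ip}-\big((20+j)z-40/N\big)\\
&=(1-\kappa/2)(t_k+s_k)+(\Pi_{ip}-\kappa\rho_{ip})-e(v'_k).
\end{aligned}
$$

Adding $e$ to the left side gives $2t_k+(e-g_e)$, which has integer coordinates by (iv). By (11) and Lemma 1, the cut is $t_{k+1}=2t_k-g_p-jz$. This completes the induction and proves (b) and (c).

Finally, (15) and (16) show that at each $v=v_k$ or $v'_k$ all reduced costs lie in $(0,1)$. Since $0<z(v)<1$, the cut from the row of $-z$ is $z-z(v)\ge1-z(v)$. This proves (d). Q.E.D.

Theorem 2 covers the lexicographic pivot rule along with all others. It also shows that no row of the lexicographic tableau can be excluded in advance.

**Corollary:** For each $r\ge1$ there is a feasible program, with bounded relaxation and zero objective, on which every run that maximizes $(x_1,x_2,\dots)$ by the lexicographic dual simplex method and never selects row $r$ is infinite.

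**Proof:** Place new nonnegative variables $x_1=\dots=x_{r-1}=1$ and $x_r=1-z$ before those of Theorem 2. The relaxation becomes bounded and still contains $I$. Lexicographic pivots are now dual simplex pivots for minimizing $z$. The new variables are positive at all vertices and points of $Q$ used above, and only $x_r$ can be fractional. The induction therefore applies unchanged. Q.E.D.

## A Small Example

The size of the program above comes from allowing every slack row. If only structural variables supply cuts, the same mechanism works in a three-dimensional polytope. Minimize $z=50x_1+40x_2+9x_3$ over the integers, subject to $-1\le x_1,x_2\le1$, $\ 0\le x_3\le1$, and

$$
(17)\qquad
\begin{gathered}
e=5x_1+4x_2\ge0,\qquad b_1=11x_2+x_3\ge0,\qquad b_2=11x_1+x_3\ge0,\\
t_0=39x_1+31x_2+7x_3-1\ge0 .
\end{gathered}
$$

We have $z=10e+9x_3$, and $e=x_3=0$ forces $x=0$, which is infeasible. The integer optimum is therefore 9, attained at $(0,0,1)$.

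Assume cuts are kept, or deleted only after reoptimization. We claim that every optimum has exactly one fractional coordinate and that $z$ stays below $3/2$.

Put $g_p=e+x_3+x_p$ and define $\tau_p$ by (9). With $p$ alternating as before and $\lambda_k=2^{k+1}/3$, let

$$t_k=\lambda_kz-2^k+\tau_p,\qquad s_k=t_k-x_p .$$

Then $t_0$ is the form in (17), and $t_{k+1}=t_k+s_k-e-x_3$. The identities replacing (10) are:

| vertex on | nonbasic | $\Pi$ | $\rho$ |
|---|---|---|---|
| $x_1$-axis, $p=1$ | $t_k,b_1,x_3$ | $\frac z{50}-x_1=\frac{40b_1+59x_3}{550}$ | $\frac{17z}{150}-\tau_1=\frac{10b_1+x_3}{550}$ |
| $x_3$-axis, $p=1$ | $t_k,s_k,e$ | $\frac z9-e-x_3=\frac e9$ | $\frac z9-\tau_1+\frac{x_1}4=\frac e{36}$ |
| $x_2$-axis, $p=2$ | $t_k,b_2,x_3$ | $\frac z{40}-x_2=\frac{50b_2+49x_3}{440}$ | $\frac{7z}{60}-\tau_2=\frac{20b_2+2x_3}{440}$ |
| $x_3$-axis, $p=2$ | $t_k,s_k,e$ | $\frac z9-e-x_3=\frac e9$ | $\frac z9-\tau_2+\frac{2x_2}5=\frac{2e}{45}$ |

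In the four cases take $T=t_k$, $\ \frac34t_k+\frac14s_k$, $\ t_k$, and $\frac35t_k+\frac25s_k$ respectively. Let $r$ be the displayed coefficient of $z$ in $\rho$. Then

$$(18)\qquad (\lambda_k+r)z-2^k=T+\rho .$$

So the reduced costs are positive, and the vertex $v$ has $0<z(v)=2^k/(\lambda_k+r)<3/2$. Its one nonzero coordinate is $x_i=z(v)/c_i\in(0,1)$.

On the three positive axes, each $\tau_q$ and $\tau_q-x_q$ is at least $11z/120$, while $r\le7/60$. Hence for $l<k$ both $t_l$ and $s_l$ are at least $(11/120-r/2)z>0$ at $v$. The other constraints not listed as nonbasic are also slack, so $v$ is the unique optimum.

With $\kappa=1/(c_i(\lambda_k+r))<1$, the next form in the sequence is

$$s_k=t_k-\kappa T+(\Pi-\kappa\rho)-x_i(v)\qquad\text{or}\qquad t_{k+1}=t_k+s_k-\kappa T+(\Pi-\kappa\rho)-x_i(v).$$

All coefficients lie in $(0,1)$. Since $s_k+x_p=t_k$ and $t_{k+1}+x_3=t_k+s_k-e$, Lemma 1 identifies this form as the cut from the row of $x_i$. The claim follows.

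## Concluding Remarks

Blair [1] asks for a better understanding of the sense in which a cut makes a relaxation simpler. Theorem 2 limits any answer. There is no well-founded ordering of tableaux in which some constraint row always supplies a step downward. The obstacle is not degeneracy, and it is not the difficulty of finding a good row, since on our program no terminating selection exists.

The theorem does not cover sources taken from the rows of retained cuts, or the addition of several cuts at once. Arbitrary integer combinations of rows cannot be covered, because the objective row is one of them.

The relaxation in Theorem 2 is unbounded. Large upper bounds on the variables can be added without changing any run, provided their slacks are not used as sources. We do not know whether there is a bounded program on which every constraint row fails, including the rows of the bounding constraints. The least number of variables for which Theorem 2 holds also remains to be determined.

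## References

[1] C. E. Blair, Disjunctive programs and sequences of cutting-planes, Working Paper 576. See also Facial disjunctive programs and sequences of cutting-planes, *Discrete Applied Mathematics* 2 (1980).

[2] W. Cook, R. Kannan and A. Schrijver, Chvátal closures for mixed integer programming problems, *Mathematical Programming* 47 (1990).

[3] M. Engelhardt, A finite cutting-plane algorithm for Boolean optimization, arXiv:2612.31851 (2026).

[4] R. E. Gomory, Outline of an algorithm for integer solutions to linear programs, *Bulletin of the American Mathematical Society* 64 (1958).

[5] R. E. Gomory, An algorithm for integer solutions to linear programs, in R. L. Graves and P. Wolfe (eds.), *Recent Advances in Mathematical Programming*, McGraw-Hill, 1963.

[6] R. E. Gomory and A. J. Hoffman, On the convergence of an integer-programming process, *Naval Research Logistics Quarterly* 10 (1963).

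[7] Q. He and J. Lee, Another pedagogy for pure-integer Gomory, *RAIRO Operations Research* 51 (2017).

[8] R. G. Jeroslow, A cutting-plane game for facial disjunctive programs, *SIAM Journal on Control and Optimization* 18 (1980).

[9] J. Lee, Pivot-rule-agnostic finite Gomory methods for pure- and mixed-integer linear optimization, arXiv:2612.37582 (2026).

[10] S. J. Mathis, Jr., A counterexample to the rudimentary primal integer programming algorithm, *Operations Research* 19 (1971).

[11] A. Zanette, M. Fischetti and E. Balas, Lexicography and degeneracy: can a pure cutting plane algorithm work?, *Mathematical Programming* 130 (2011).
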